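# A SHORT PROOF THAT DIET AND THE SPECTRAL CONTRASTIVE LOSS SHARE THEIR MINIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive learning trains an encoder by comparing pairs of examples, while DIET trains it to predict the index of each example. For linear encoders, DIET with squared error and an isometric classifier head is known to have the same optimal encoders as the spectral contrastive loss. However, the existing proof goes through a classification of critical points. In this work, we give a short, self-contained proof of the full statement. We show that the spectral contrastive loss is itself a minimum over isometric classifier heads. Every head determines a target encoder: DIET fits the outputs of this target, and the contrastive loss fits their inner products. A single dimension count then shows that both losses prefer the same heads. The argument needs no derivatives, pseudoinverses or low-rank approximation theorem, and it has no separate cases for singular data or repeated eigenvalues.

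## 1 INTRODUCTION

Contrastive Learning (CL) obtains representations from unlabeled data by rewarding agreement between views of one example and penalizing agreement between views of different examples. DIET (Balestriero, 2023) dispenses with pairs. It treats each training example as a class and trains an ordinary classifier.

The manuscript *Memory-Efficient Self-Supervised Contrastive Learning with a Supervised Loss*, cited below as [S], connects the two methods. Its main result (Theorem 4.3 there) says that, for linear encoders, DIET with mean squared error (MSE) and an isometric head has the same optimal encoders as the spectral contrastive loss. The proof classifies the critical points of the contrastive loss, transfers them to DIET, and compares their values. Yet the conclusion concerns only global minima. This suggests a question: *can the equivalence be read directly from the two losses?* There are two obstacles:

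- DIET has a classifier head, and the contrastive loss has none.
- DIET is quadratic in the encoder, and the contrastive loss is quartic.

In this work, we remove both. First, we write the contrastive loss as a minimum over the isometric heads used by DIET. Each loss then becomes a nonnegative fitting error minus a score that depends only on the head. Second, we observe that the two scores are $\operatorname{Tr}K_H$ and $\operatorname{Tr}K_H^2$ for one positive semidefinite matrix $K_H$. All eigenvalues of $K_H$ can be maximized at once, so the scores have the same maximizers. The theorem follows in both directions, with no added hypothesis.

## 2 RELATED WORK

**DIET.** The method is due to Balestriero (2023), and the theorem proved here is due to [S]. That manuscript also studies feature normalization and memory use, which we do not treat. Gan et al. (2025) is a journal article on memory-efficient DIET. Its full text was not available to us, so our comparisons refer to the proof in [S].

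**Theory of the Spectral Contrastive Loss.** HaoChen et al. (2021) introduced the loss and completed a square to express it as a matrix factorization error. Our second identity builds on this idea. Saunshi et al. (2022) study the loss over encoders that are linear in fixed features. Xue et al. (2023) characterize its linear minimizers, and [S] starts from their result. Balestriero & LeCun (2022) and Zhai et al. (2025) describe the solutions of many objectives through leading eigenspaces, the latter covering both supervised MSE and contrastive objectives. Luthra et al. (2026) relate a whitened prediction objective to reduced-rank regression.

**Classical Tools.** Taking principal components of least-squares fitted values is the standard solution of reduced-rank regression (Izenman, 1975; Baldi & Hornik, 1989), and our identity for DIET is a form of that reduction. The eigenvalue inequality we use is half of the Poincaré separation theorem, whose use for optimizing several criteria at once is also classical (Rao, 1979). So is the fact that inner products determine vectors up to an orthogonal map (Horn & Johnson, 2013). We include proofs of the parts we need. Our contribution is the formula for the contrastive loss as a minimum over heads (Eq. 6), which we have not seen elsewhere, and the proof it yields.

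## 3 BACKGROUND: THE TWO LOSSES

Let $(x,y)\sim\mathcal D$, where $x\in\mathbb R^d$ is an augmented input and $y\in\{1,\dots,n\}$ is the index of the example it came from. In [S], $\mathcal D$ is uniform on a finite augmented dataset. We allow any distribution with $\mathbb E\|x\|^2<\infty$.

An *encoder* is a linear map $f(x)=Wx$ with $W\in\mathbb R^{m\times d}$. Let $(x',y')$ be an independent copy of $(x,y)$. We abbreviate the random vectors $f(x)$ and $f(x')$ to $f$ and $f'$, and likewise for other functions.

**Spectral Contrastive Loss.** With the normalization of Eq. 2 in [S],

$$\mathcal L_{scl}(f)=-\mathbb E\big[\delta_{y,y'}\langle f,f'\rangle\big]+\tfrac12\,\mathbb E\big[\langle f,f'\rangle^2\big].\tag{1}$$

**DIET.** For a classifier head $V\in\mathbb R^{n\times m}$ and one-hot labels $e_y\in\mathbb R^n$, the MSE version of DIET is

$$\mathcal L_{diet}(f,V)=\tfrac12\,\mathbb E\|Vf-e_y\|^2.\tag{2}$$

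Global minimality for $\mathcal L_{diet}$ always refers to all encoders and all heads. We reserve the letter $H$ for heads that are *isometries*, meaning $H^\top H=I_m$.

## 4 UNDERSTANDING BOTH LOSSES THROUGH THE HEAD

We keep the one assumption of [S], without which no isometric head exists.

**Assumption 4.1.** $m\le n$.

The columns of an $n\times m$ matrix then lie in some $m$-dimensional subspace of $\mathbb R^n$. Taking an orthonormal basis of that subspace as the columns of $H$ shows that

$$\text{every } V\in\mathbb R^{n\times m} \text{ satisfies } V=HH^\top V \text{ for some isometry } H.\tag{3}$$

Next, let $g:\mathbb R^d\to\mathbb R^n$ be a least-squares linear predictor of $e_y$. That is, each coordinate of $g(x)$ is the orthogonal projection, in $L^2(\mathcal D)$, of the corresponding coordinate of $e_y$ onto the span of the coordinates of $x$. The residual is orthogonal to every linear function of $x$, so

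$$\mathbb E[e_yf^\top]=\mathbb E[gf^\top]\quad\text{for every encoder } f.\tag{4}$$

Put $K=\mathbb E[gg^\top]$. To each isometry $H$ we attach a *target encoder* and its second moment matrix:

$$t_H=H^\top g,\qquad K_H=\mathbb E[t_Ht_H^\top]=H^\top KH.$$

Both losses measure how well $f$ imitates such a target:

**Lemma 4.2.** *Under Assumption 4.1, every encoder $f$ satisfies*

$$2\mathcal L_{diet}(f,H)=1+\mathbb E\|f-t_H\|^2-\operatorname{Tr}K_H\quad\text{for every isometry }H,\tag{5}$$

$$2\mathcal L_{scl}(f)=\min_{H^\top H=I_m}\Big\{\mathbb E\big[\big(\langle f,f'\rangle-\langle t_H,t_H'\rangle\big)^2\big]-\operatorname{Tr}K_H^2\Big\}.\tag{6}$$

For any $H$, the choice $f=t_H$ makes both expectations vanish. What remains is the choice of head, on which the two losses agree:

**Lemma 4.3.** *Under Assumption 4.1, $\operatorname{Tr}K_H$ and $\operatorname{Tr}K_H^2$ have the same nonempty set of maximizers among isometries $H$.*

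We call these isometries *optimal*. Together, the lemmas give the equivalence:

**Theorem 4.4** (Theorem 4.3 of [S])**.** *Under Assumption 4.1, the following hold for linear encoders.*

- *Whenever $H$ is an isometry and $(f,H)$ globally minimizes $\mathcal L_{diet}$, the encoder $f$ globally minimizes $\mathcal L_{scl}$.*
- *Every global minimizer $f$ of $\mathcal L_{scl}$ admits an isometry $H$ for which $(f,H)$ globally minimizes $\mathcal L_{diet}$.*

Appendix B contains the complete proofs. They also identify the common solutions: up to almost sure equality, these are exactly the targets $t_H$ with $H$ optimal.

## 5 COMPARING THE PROOFS

**The Critical Point Argument.** The proof in [S] has three stages. Its Theorem B.1 classifies the critical points of $\mathcal L_{scl}$ by simultaneously diagonalizing nonsymmetric matrix products, and then examines the loss at infinity. Its Lemma B.2 transfers critical points between the losses using partial isometries. Its Theorem B.3 bounds a trace and builds a head from a singular value decomposition. None of these stages is needed here. Eqs. 5 and 6 hold for every encoder, so they give the lower bounds, their attainment and their equality cases together.

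**The Low-Rank Approximation Argument.** The natural shortcut is to whiten the data and apply the theorem of Eckart & Young (1936), in the spirit of HaoChen et al. (2021). Put $M=\mathbb E[xx^\top]$, $Z=WM^{1/2}$ and $B=\mathbb E[e_yx^\top](M^\dagger)^{1/2}$. Up to additive constants, the doubled losses become

$$\|VZ-B\|_F^2\qquad\text{and}\qquad\|Z^\top Z-B^\top B\|_F^2.$$

This moves the work into the cited theorem. Since Theorem 4.4 concerns every minimizer, one needs the description of *all* best low-rank approximations of both $B$ and $B^\top B$, including when singular values tie or vanish. One must then match the two families and recover an isometric head.

Our proof avoids the whitening, both descriptions and the matching. Both losses are expressed through the same $H$ from the start, so we never need to determine which subspaces are optimal. The only spectral input is one inequality, which follows from diagonalizing symmetric matrices and counting dimensions.

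## 6 CONCLUSION AND FUTURE WORK

We reproved the equivalence of MSE-DIET and the spectral contrastive loss by completing two squares and comparing eigenvalues once. The proof explains why a loss on single examples can agree with a loss on pairs: one fits a target embedding, and the other fits its inner products. The inner products lose only an orthogonal transformation, which the classifier head absorbs. The argument relies on squared error, and we leave open whether cross entropy admits a comparable identity.

## REFERENCES

[S] *Memory-Efficient Self-Supervised Contrastive Learning with a Supervised Loss.* Manuscript.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

R. Balestriero. Unsupervised learning on a DIET: Datum IndEx as Target free of self-supervision, reconstruction, projector head. arXiv:2302.10260, 2023.

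R. Balestriero and Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. *NeurIPS*, 2022.

C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1(3):211–218, 1936.

E. Gan, P. Reizinger, A. Bizeul, et al. Occam's razor for SSL: Memory-efficient parametric instance discrimination. *Transactions on Machine Learning Research*, 2025.

J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

A. J. Izenman. Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis*, 5(2):248–264, 1975.

A. Luthra, L. Bryant, T. Zhu, and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.

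C. R. Rao. Separation theorems for singular values of matrices and their applications in multivariate analysis. *Journal of Multivariate Analysis*, 9(3):362–377, 1979.

N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.

Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, and B. Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. *ICML*, 2023.

R. Zhai, K. Yang, C.-P. Tsai, B. Varıcı, Z. Kolter, and P. Ravikumar. Contextures: Representations from contexts. arXiv:2505.01557, 2025.

## A TECHNICAL CLARIFICATIONS

### A.1 NOTATION

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{Tr}K_H^2$ means $\operatorname{Tr}(K_H^2)=\|K_H\|_F^2$. The Kronecker delta satisfies $\delta_{y,y'}=\langle e_y,e_{y'}\rangle$. For a finite dataset, "almost surely" (a.s.) means at every data point, or at every pair of data points.

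### A.2 THE FACTOR ONE HALF

Appendix A.2 of [S] restates $\mathcal L_{scl}$ without the factor $\frac12$. We follow Eq. 2 of [S], which includes the factor and is the version used in its proof. The distinction matters. For $n=m=d=1$ and $x=1$, DIET with an isometric head selects $W^2=1$, as does Eq. 1. Dropping the factor would give $W^2=\frac12$.

## B PROOFS

We first expand the two squares, then compare the two scores, and finally read off the minimizers.

### B.1 Proof of Lemma 4.2

*Proof.* Let $R=\mathbb E[e_yf^\top]\in\mathbb R^{n\times m}$. By Eq. 4, every isometry $H$ satisfies

$$H^\top R=\mathbb E[t_Hf^\top].\tag{7}$$

Taking traces gives $\mathbb E\langle Hf,e_y\rangle=\mathbb E\langle f,t_H\rangle$. Since $\|Hf\|=\|f\|$,

$$2\mathcal L_{diet}(f,H)=1+\mathbb E\|f\|^2-2\,\mathbb E\langle f,t_H\rangle.$$

This is Eq. 5, because $\mathbb E\|t_H\|^2=\operatorname{Tr}K_H$.

For square-integrable vector functions $a,b$ of $(x,y)$, independence of the two copies gives

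$$\mathbb E\big[\langle a,a'\rangle\langle b,b'\rangle\big]=\sum_{i,j}\big(\mathbb E[a_ib_j]\big)^2=\big\|\mathbb E[ab^\top]\big\|_F^2.$$

Apply this with $(a,b)$ equal to $(e_y,f)$, $(t_H,f)$ and $(t_H,t_H)$. Using Eq. 7, we obtain

$$
\begin{aligned}
2\mathcal L_{scl}(f)&=\mathbb E\big[\langle f,f'\rangle^2\big]-2\|R\|_F^2,\\
\mathbb E\big[\big(\langle f,f'\rangle-\langle t_H,t_H'\rangle\big)^2\big]-\operatorname{Tr}K_H^2&=\mathbb E\big[\langle f,f'\rangle^2\big]-2\|H^\top R\|_F^2.
\end{aligned}
$$

As $HH^\top$ is an orthogonal projection, $\|H^\top R\|_F=\|HH^\top R\|_F\le\|R\|_F$. By Eq. 3 applied to $R$, equality holds for some $H$. This proves Eq. 6. $\square$

### B.2 Proof of Lemma 4.3

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K$, with orthonormal eigenvectors $u_1,\dots,u_n$. Let $\mu_1\ge\dots\ge\mu_m\ge0$ be those of the positive semidefinite matrix $K_H$, with orthonormal eigenvectors $v_1,\dots,v_m$.

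Fix $i\le m$. The span of $v_1,\dots,v_i$ has dimension $i$, so it contains a unit vector $v$ satisfying the $i-1$ linear conditions $Hv\perp u_1,\dots,u_{i-1}$. Since $Hv$ is also a unit vector,

$$0\le\mu_i\le v^\top K_Hv=(Hv)^\top K(Hv)\le\lambda_i.$$

The isometry $H=[u_1\ \cdots\ u_m]$ attains $\mu_i=\lambda_i$ for all $i\le m$. Hence each of $\operatorname{Tr}K_H=\sum_i\mu_i$ and $\operatorname{Tr}K_H^2=\sum_i\mu_i^2$ is maximal exactly when $\mu_i=\lambda_i$ for all $i\le m$. $\square$

### B.3 Proof of Theorem 4.4

*Proof.* By Eq. 3, any model $(f,V)$ has the same outputs as a model $(H^\top Vf,H)$ with an isometric head. Restricting to isometries therefore does not change the infimum of $\mathcal L_{diet}$.

The expectations in Eqs. 5 and 6 are nonnegative, and for every $H$ they vanish at the encoder $f=t_H$. Lemma 4.3 thus gives:

- **(a)** For an isometry $H$, the pair $(f,H)$ globally minimizes $\mathcal L_{diet}$ if and only if $H$ is optimal and $f=t_H$ a.s.
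- **(b)** An encoder $f$ globally minimizes $\mathcal L_{scl}$ if and only if $\langle f,f'\rangle=\langle t_H,t_H'\rangle$ a.s. for some optimal $H$.

The condition in (a) implies the condition in (b), which proves the first claim.

For the second claim, take $f$ and $H$ as in (b). By continuity, the inner products agree at every pair of points in the support of $x$. Hence, for finitely many support points $x_k$ and scalars $c_k$,

$$\Big\|\sum_kc_k\,t_H(x_k)\Big\|=\Big\|\sum_kc_k\,f(x_k)\Big\|.$$

The linear map $\sum_kc_k\,t_H(x_k)\mapsto\sum_kc_k\,f(x_k)$ is therefore well defined and preserves norms. Extend it to an orthogonal map $Q$ of $\mathbb R^m$ by matching orthonormal bases of the orthogonal complements of its domain and range. Then

$$f=Q\,t_H=t_{HQ^\top}\quad\text{a.s.}$$

The isometry $HQ^\top$ is optimal, since $K_{HQ^\top}=QK_HQ^\top$ has the same trace as $K_H$. By (a), the pair $(f,HQ^\top)$ globally minimizes $\mathcal L_{diet}$. $\square$
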